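# The Secrecy Capacity of Quadratically Constrained Two-way Adversarial Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two full-duplex users, Alice and Bob, exchange messages over a real additive channel. An adversary, James, sees the exact sum of their codewords and then adds a power-limited jamming vector. We ask how much of the exchange can also be kept secret from James. The encoders are non-adaptive and share no key, but may use private randomness.

For equal user powers $P$, jamming power $N$ and $\mathsf{SNR}=P/N>3/2$, we determine the whole region of achievable total and secret rates. Each user can send at rate $C=\frac12\log(\frac12+\mathsf{SNR})$, and the secret parts of the two messages can together have rate $C-\frac12$ and no more. For $\mathsf{SNR}\le 3/2$ no positive secret rate is possible. With Gaussian receiver noise of variance $\sigma^2$, the same region holds with $\mathsf{SNR}=P/(N+\sigma^2)$, provided $(N+\sigma^2)^2<\frac23NP$. For unequal powers we determine the secrecy sum capacity, except when a jamming power equals one threshold value.

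The converse rests on a *mirror attack*, in which James jams a receiver with an independent sample of that receiver's own signal.

## I. Introduction

When two radios transmit at once, an eavesdropper hears only a superposition, so each signal helps to hide the other. This paper measures that protection exactly in a model where the eavesdropper also jams. Alice and Bob send $x_A,x_B\in\mathbb R^n$. James knows the code, observes all of $z=x_A+x_B$, and then chooses a vector $s$. The constraints are
$$\|x_A\|^2\le nP,\qquad \|x_B\|^2\le nP,\qquad \|s\|^2\le nN .$$
Both users receive $z+s$, and each must decode the other's message. This is the $(P,N)$ quadratically constrained two-way adversarial channel of Zhang, Vatedka and Jaggi [ZVJ20]. As in their work, the encoders do not adapt to received signals and there is no shared key. We further require that a designated part of each message be asymptotically independent of $z$.

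We show that for $P/N>3/2$ the largest total secret rate is
$$\tfrac12\log\Big(\tfrac12+\frac PN\Big)-\tfrac12 ,$$
and that it can be attained while both links run at full capacity.

The channel is an arbitrarily varying channel [BBT60]. Point-to-point versions with quadratic constraints were studied for an oblivious jammer in [CN91], and for a jammer with a noisy view in [Sar12, ZVJS18].

With a passive eavesdropper, the problem is the Gaussian two-way wiretap channel of Tekin and Yener [TY07]. They considered secret and open messages, and showed that a user can help by sending noise, which they called cooperative jamming. He and Yener [HY09] gave outer bounds, within a constant of achievable rates in certain regimes, and showed that adaptation can help. Strong-secrecy inner bounds appear in [PB11] and, recently, [CH26]. Active eavesdroppers with multiple antennas are treated in [LPC16].

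For a passive untrusted relay, lattice codes hide each message from the noiseless sum at a cost of $1$ bit [HY13] or $\frac12\log 2e$ bits [VKT15] per channel use. The published inner and outer bounds that we know of for these Gaussian problems do not meet in general. One obstacle is that the signal masking Alice is chosen by the code designer and need not be Gaussian.

The closest works are [JL17] and [ZVJ20]. Jaggi and Langberg [JL17] introduced the two-way jamming problem over finite fields, where they also considered secrecy. There, a uniform input masks the other input perfectly. Over the reals it does not. Zhang, Vatedka and Jaggi studied reliability alone. They gave the upper bound $\frac12\log(\frac12+\mathsf{SNR})$, lattice codes whose gap to it vanishes as $\mathsf{SNR}\to\infty$, and an attack ruling out positive rates for $\mathsf{SNR}<4/3$.

## II. Overview of our results and techniques

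### A. Overview of results

Alice's message has rate $R_A$, of which a part $w_A$ of rate $R_A^s\le R_A$ is secret. The same notation applies to Bob. *Joint secrecy* means $I(w_A,w_B;z)\to0$. *Individual secrecy* means $I(w_A;z)+I(w_B;z)\to0$. All converses below hold even if these leakages are only $o(n)$.

**Theorem 1 (Secrecy capacity region).** *Consider the $(P,N)$ channel, and put $\mathsf{SNR}=P/N$ and $C=\frac12\log(\frac12+\mathsf{SNR})$. If $\mathsf{SNR}>3/2$, then $(R_A,R_B,R_A^s,R_B^s)$ is achievable with joint secrecy if and only if*
$$R_A\le C,\qquad R_B\le C,\qquad R_A^s+R_B^s\le C-\tfrac12 .$$
*For individual secrecy, the last condition becomes $\max(R_A^s,R_B^s)\le C-\frac12$.*

*If $\mathsf{SNR}\le3/2$, then $R_A^s=R_B^s=0$ under either criterion. If $\mathsf{SNR}<3/2$, then also $R_A=R_B=0$.*

As a by-product, setting the secret rates to zero gives the ordinary capacity at every $\mathsf{SNR}\ne3/2$.

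**Theorem 2 (Receiver noise).** *Suppose each receiver also suffers $\mathcal N(0,\sigma^2I_n)$ noise, independent of all transmissions. If $(N+\sigma^2)^2<\frac23NP$, both regions of Theorem 1 hold with $\mathsf{SNR}=P/(N+\sigma^2)$.*

For example, at $P/\sigma^2=100$ this covers every $N$ between $0.016\sigma^2$ and $64\sigma^2$. Thus the Gaussian two-way wiretap channel with a noiseless eavesdropper has an exact non-adaptive solution even when the eavesdropper jams far below the noise floor.

In the $(P_A,P_B,N_A,N_B)$ channel, the users have powers $P_A,P_B$, and James jams Alice's and Bob's receivers with powers $N_A,N_B$. All four are positive. Put
$$\Sigma=P_A+P_B,\quad V=\frac{P_AP_B}{\Sigma},\quad \frac1{T_A}=\frac1\Sigma+\frac1{P_A},\quad \frac1{T_B}=\frac1\Sigma+\frac1{P_B},\quad T=\min(T_A,T_B).$$
We index rates by the sender. Define
$$C_A=\frac12\log\Big(\frac{P_B}{\Sigma}+\frac{P_A}{N_B}\Big),\qquad K_A=C_A-\frac12\log\Big(1+\frac{P_A}{P_B}\Big),$$
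and define $C_B,K_B$ by exchanging $A$ and $B$.

**Theorem 3 (Asymmetric case).** *Consider the $(P_A,P_B,N_A,N_B)$ channel with joint secrecy and no receiver noise.*

1. *The largest achievable $R_A^s$ is $K_A$ if $N_B<T$, and is $0$ if $N_B>T$. The symmetric statement holds for $R_B^s$. If $N_A,N_B\neq T$, the largest achievable $R_A^s+R_B^s$ is the larger of these two values.*
2. *Let $N_A,N_B<T$. Every achievable tuple has $R_A\le C_A$ and $R_B\le C_B$. The tuple $(C_A,C_B,R_A^s,R_B^s)$ is achievable if and only if $R_A^s+R_B^s\le\min(K_A,K_B)$.*

So, below the threshold, the best total secret rate is $\max(K_A,K_B)$, and it falls to $\min(K_A,K_B)$ when both users insist on full rate.

The converse also shows that the lattice sumsets used in [ZVJ20] are, in entropy, as small as possible.

**Corollary 4 (Sumsets).** *On the $(P,N)$ channel with $\mathsf{SNR}>3/2$, every reliable sequence of deterministic codes with both rates tending to $C$ satisfies $H(x_A+x_B)\ge n(C+\frac12)-o(n)$. Some such sequence attains this bound.*

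### B. Overview of proof techniques and related work

*1) Proof techniques for the upper bound.* The scale-and-babble attack [Sar12, ZVJ20] shrinks $z$ and adds Gaussian noise. It is too weak for our purpose (Sec. VII-B). We replace part of the noise by a fresh output of *Bob's* encoder. Everything Bob then learns can be simulated from James' own observation and one noisy copy of $x_A$. Given $z$, that copy is also a noisy copy of $x_B$, so it accounts for both messages.

Imitating a user is familiar from symmetrization [CN91] and from simulatability in key agreement [MW03]. Here James imitates the receiver, and only partially. The final step is a standard bound on a conditional mutual information, as in [KW10]. Our zero-rate bound is the $z$-aware symmetrization of [ZVJ20] with an optimized coefficient.

*2) Proof techniques for the lower bound.* Following [JL17, ZVJ20], we expurgate structured codebooks at random and apply McDiarmid's inequality. Our decoder uses one fixed linear estimate and two orthogonality tests. The tests prevent a single false codeword from competing with many true ones, a property called reverse list decoding in [ZVJS18]. Secrecy comes from universal hashing [BBCM95], which was combined with lattices in [HY13]. Counting typical sums gives the sharp loss of half a bit.

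## III. Organization of the paper

Secs. IV–VI give notation, tools and definitions. Sec. VII explains the mirror attack informally. Achievability is proved in Sec. VIII and the converse in Sec. IX. Open problems are listed in Sec. X. The Appendix constructs the lattices.

## IV. Notation

Logarithms are to base two, and $[t]^+=\max(t,0)$. We write $H$ for entropy and $h$ for differential entropy. The closed Euclidean ball with center $c$ and radius $r$ is $\mathcal B(c,r)$, and $\Gamma=\frac1n\mathbb Z^n$. Terms $o(n)$ are uniform over the vectors under discussion.

Define $\nu_A$ by
$$\frac1{\nu_A}=\frac1{N_B}+\frac V{P_A^2}=\frac1{P_A}+\Big(\frac1{N_B}-\frac1\Sigma\Big)=\frac1V+\Big(\frac1{N_B}-\frac1{T_B}\Big),\tag{1}$$
and $\nu_B$ symmetrically. Then
$$C_A=\tfrac12\log\frac{P_A}{\nu_A},\qquad K_A=\tfrac12\log\frac V{\nu_A},\qquad K_A>0\iff N_B<T_B.\tag{2}$$
In the symmetric case $V=P/2$, $T=2P/3$ and $K_A=K_B=C-\frac12$.

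For $a,b\in\mathbb R^n$ put $u(a,b)=(P_Ba-P_Ab)/\Sigma$. With $z=a+b$ and $u=u(a,b)$,
$$a=\frac{P_A}{\Sigma}z+u,\qquad b=\frac{P_B}{\Sigma}z-u,\qquad P_B\|a\|^2+P_A\|b\|^2=V\|z\|^2+\Sigma\|u\|^2.\tag{3}$$

## V. Preliminaries

**Probability.** McDiarmid's inequality [McD89] concerns a function $f$ of independent variables. If changing the $i$-th variable changes $f$ by at most $c_i$, then $\Pr[f\ge\mathbb Ef+t]\le\exp(-2t^2/\sum_ic_i^2)$.

**Information theory.** Let $x$ be a bounded random vector and $m$ a discrete random variable. Let $g\sim\mathcal N(0,\tau I_n)$ be independent of both. If $\operatorname{tr}\operatorname{Cov}(x)\le nt$, the maximum entropy principle gives
$$h(x+g)-h(g)\le\frac n2\log\Big(1+\frac t\tau\Big).\tag{4}$$
By [GSV05], $I(x;x+g\mid m)$ in nats is half the integral of the minimum mean-square error over noise precisions in $[0,1/\tau]$. That error is nonincreasing in the precision. Hence
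$$\mathbb E\big\|x-\mathbb E[x\mid m,x+g]\big\|^2\le(2\ln2)\,\tau\, I(x;x+g\mid m).\tag{5}$$

**Geometry.** The next lemma is a variant of the list decodability of random lattices [ZV19]. It is proved in the Appendix.

**Lemma 5.** *Fix $\omega_A,\omega_B,t_0>0$. For large $n$ there are lattices $\Lambda_A,\Lambda_B\subset\mathbb R^n$, the one with the smaller $\omega_i$ containing the other, such that for $i\in\{A,B\}$:*

1. *the covolume of $\Lambda_i$ is at most $2^{o(n)}\operatorname{vol}\mathcal B(0,\sqrt{n\omega_i})$;*
2. *for all $c\in\mathbb R^n$ and $0\le t\le t_0$, $\ |\Lambda_i\cap\mathcal B(c,\sqrt{nt})|\le2^{o(n)}\max(1,t/\omega_i)^{n/2}$.*

Let $e$ be a unit vector and $\lambda>0$. If $\|x\|^2\le nt$ and $\langle x,e\rangle\ge\lambda\sqrt n$, then $\|x-\lambda\sqrt n\,e\|^2\le n(t-\lambda^2)$. So every coset $\Lambda'$ of $\Lambda_i$ satisfies
$$\big|\{x\in\Lambda':\|x\|^2\le nt,\ |\langle x,e\rangle|\ge\lambda\sqrt n\}\big|\le2^{o(n)}\max\Big(1,\frac{t-\lambda^2}{\omega_i}\Big)^{n/2}.\tag{6}$$

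## VI. Problem formulation

**Definition (Code).** Alice's message $m_A=(w_A,\bar w_A)$ consists of a secret part and an open part, which are independent and uniform. Her *state* is $m_A$ together with her private randomness. Her encoder maps her state to $x_A\in\mathcal B(0,\sqrt{nP_A})$. Bob is described in the same way, and the two states are independent. Each decoder sees its own user's state and received vector.

**Definition (Channel and error probability).** James observes $z=x_A+x_B$. Using private randomness, he chooses $s_A,s_B$ with $\|s_A\|^2\le nN_A$ and $\|s_B\|^2\le nN_B$. Alice receives $z+s_A+g_A$ and Bob receives $z+s_B+g_B$. The receiver noises $g_A,g_B$ are $\mathcal N(0,\sigma^2I_n)$, with $\sigma=0$ except in Theorem 2. Let $P_{e,B}$ be the supremum, over James' strategies, of the probability that Bob fails to output $m_A$. Define $P_{e,A}$ likewise.

The two suprema are taken separately. So, when $N_A=N_B$, it makes no difference whether James must choose $s_A=s_B$.

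**Definition (Achievability).** A sequence of codes with bounded rates is *reliable* if $P_{e,A},P_{e,B}\to0$. Consider a tuple $(R_A,R_B,R_A^s,R_B^s)$ with $0\le R_i^s\le R_i$. It is *achievable* if some reliable sequence meets the secrecy criterion and has $H(m_i)/n\to R_i$ and $H(w_i)/n\to R_i^s$.

By a diagonal argument, the set of achievable tuples is closed.

## VII. Beyond scale-and-babble: the mirror attack

This section is explanatory and is not used in the proofs.

### A. Intuition

Take equal powers, $N<2P/3$ and $\alpha=N/(2P)$. James samples $x_B'$ from Bob's encoder. He sends $-\alpha z+2\alpha x_B'$, which has power about $3\alpha N$, and spends the rest on Gaussian noise. After removing his own signal, Bob holds
$$2\alpha\,(x_A+x_B')+(1-3\alpha)\,(x_A+g),$$
where $g$ has variance $N/(1-3\alpha)$ per coordinate.

The first bracket says exactly as much about Alice as $z$ does, whatever the code. So only the second bracket can give Bob an advantage over James. Given the first bracket, $x_A$ has variance at most $P/2$ per coordinate. The advantage is therefore at most
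$$\frac12\log\Big(1+\frac{(P/2)(1-3\alpha)}{N}\Big)=C-\frac12 .$$

### B. Why Gaussian babble is not enough

At $N=2P/3$, the optimized scale-and-babble attack leaves Bob a Gaussian channel with noise $G\sim\mathcal N(0,P)$. Let $X_A,X_B$ be independent Bernoulli$(p)$ variables, centered and scaled to variance $P$. Then $H(X_A\mid X_A+X_B)=2p(1-p)$.

On the other hand, $X_A$ can be guessed from $X_A+G$ with error at most $e^{-1/(8p)}$. For small $p$, Fano's inequality gives $I(X_A;X_A+G)>I(X_A;X_A+X_B)$. Wiretap coding [CK78] then achieves a positive secret rate against this attack, although the true secrecy capacity is zero. Related advantages of non-Gaussian inputs were found in [AZ12].

## VIII. Achievability

Throughout this section, fix $0<\omega_A,\omega_B<V$ and put
$$\omega=\max(\omega_A,\omega_B),\qquad r_i=\tfrac12\log\frac{P_i}{\omega_i},\qquad k=\tfrac12\log\frac V\omega .$$

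**Proposition 6.** *Let $\sigma=0$, $N_B<T_A$ and $\omega_A>\nu_A$. Let $0\le R_i^s\le R_i<r_i$ for $i\in\{A,B\}$. If $R_A^s+R_B^s<k$, there are codes with these rates for which $P_{e,B}$ and the joint leakage are $2^{-\Omega(n)}$. The same holds for individual leakage if $\max(R_A^s,R_B^s)<k$. If also $N_A<T_B$ and $\omega_B>\nu_B$, the same codes can be taken to have $P_{e,A}=2^{-\Omega(n)}$.*

We analyze Bob's decoder and write $N=N_B$. Alice's decoder is symmetric.

### A. Code design

Choose positive constants $\varepsilon,\lambda,\gamma,\delta$ in this order, each sufficiently small in terms of the given parameters and the preceding constants. In particular, require $\delta\le\lambda\le\varepsilon$ and
$$\lambda^2<V-\omega,\qquad \gamma\le\frac{\zeta}{10},\qquad \delta\le\min\Big(\frac\gamma{10},\frac{\lambda^2}{2V}\Big),\qquad\text{where }\ \zeta=-\tfrac12\log\Big(1-\frac{\lambda^2}{2V}\Big).$$
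Note that $0<\zeta<k$. Constants in $O(\varepsilon)$ and $O(\lambda)$ depend only on the powers.

Take the lattices of Lemma 5 with $t_0=2\Sigma$. Averaged over cosets, the number of lattice points in a ball is its volume divided by the covolume. So some coset of $\Lambda_A$ meets $\mathcal B(0,\sqrt{nP_A})$ in a set $\mathcal L_A$ of size at least $2^{nr_A-o(n)}$. Lemma 5 gives the matching upper bound. Choose $\mathcal L_B$ in the same way.

Keep each point of $\mathcal L_A$ and each point of $\mathcal L_B$ independently with probability $2^{-\gamma n}$. Call the resulting codebooks $\mathcal C_A,\mathcal C_B$. Until Sec. VIII-F, the transmitted pair is uniform on $\mathcal C_A\times\mathcal C_B$ and Bob must recover Alice's codeword.

### B. Decoding rule

Bob rounds his received vector to a nearest point $y\in\Gamma$. Then $s:=y-z$ satisfies $\|s\|\le\sqrt{nN}+1$. Let $b$ be his own codeword and put $\kappa=\nu_A/N$. A point $a'\in\mathcal L_A$ *passes for $(b,y)$* if

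- **(D1)** $\big\|a'-\kappa\big(y-(1-N/\Sigma)b\big)\big\|^2\le n\omega_A$;
- **(D2)** $|\langle a',b\rangle|\le\varepsilon n$;
- **(D3)** $|\langle y,u(a',b)\rangle|\le\varepsilon n$.

Bob outputs the passing point of $\mathcal C_A$ if there is exactly one. By (D1) and Lemma 5, at most $L=2^{o(n)}$ points of $\mathcal L_A$ pass for any $(b,y)$.

### C. Error events

Call $(a,b)\in\mathcal L_A\times\mathcal L_B$ *typical* if
$$\|a\|^2\ge nP_A(1-\delta/2),\qquad\|b\|^2\ge nP_B(1-\delta/2),\qquad|\langle a,b\rangle|\le n\Sigma\delta/4 .$$
An error requires one of three events.

- $\mathcal E_1$: the transmitted pair is not typical.
- $\mathcal E_2$: it is typical, but Alice's codeword does not pass.
- $\mathcal E_3$: it is typical, and another point of $\mathcal C_A$ passes.

### D. Sumset property

The sum of a typical pair lies in
$$\mathcal Z=\{z\in\mathcal L_A+\mathcal L_B:\ n\Sigma(1-\delta)\le\|z\|^2\le n\Sigma(1+\delta)\}.$$
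For $z\in\mathcal Z$, let $\mathcal F_z$ be the set of typical pairs with sum $z$. Say that a pair $(a,b)$ *leans on* a vector $v$ if $|\langle u(a,b),v\rangle|>\lambda\sqrt n\,\|v\|$.

**Lemma 7.**

1. *The fraction of pairs in $\mathcal L_A\times\mathcal L_B$ that are not typical is $2^{-\Omega(n)}$.*
2. $|\mathcal Z|\le2^{n(r_A+r_B-k+\delta)+o(n)}$.
3. *Every pair in $\mathcal F_z$ has $\|u(a,b)\|^2\le nV(1+\delta)$, and $|\mathcal F_z|\le2^{n(k+\delta)+o(n)}$.*
4. *For every $v\in\mathbb R^n$, at most $2^{n(k-\zeta)+o(n)}$ pairs in $\mathcal F_z$ lean on $v$.*

*Proof.* For part 1, recall that $\omega_i<P_i$. By Lemma 5, the short vectors form an exponentially small fraction of $\mathcal L_A$ and of $\mathcal L_B$. For fixed $b\ne0$, a violation of the inner product condition forces $|\langle a,b/\|b\|\rangle|>\sqrt n\,\Sigma\delta/(4\sqrt{P_B})$. By (6), this holds for an exponentially small fraction of $a\in\mathcal L_A$.

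For part 2, $\mathcal Z$ lies in a coset of the finer lattice. Apply Lemma 5, using $(1+\delta)^{n/2}\le 2^{\delta n}$ and
$$\tfrac12\log\frac{\Sigma}{\min(\omega_A,\omega_B)}=r_A+r_B-k.$$

For part 3, (3) gives $\Sigma\|u\|^2\le2nP_AP_B-nV\Sigma(1-\delta)=n\Sigma V(1+\delta)$. Also by (3), distinct pairs in $\mathcal F_z$ give distinct vectors $u$, all in one coset of the coarser lattice. Lemma 5 gives the count.

For part 4, apply (6) to that coset. We have $V(1+\delta)-\lambda^2\le V-\lambda^2/2$, and the latter quantity exceeds $\omega$. ∎

### E. Bounding the probability of error

Call $(z,y)$ *admissible* if $z\in\mathcal Z$, $y\in\Gamma$ and $\|y-z\|\le\sqrt{nN}+1$. There are $2^{O(n\log n)}$ admissible pairs.

**Lemma 8.** *Let $(z,y)$ be admissible.*

1. *For all but $2^{n(k-\zeta)+o(n)}$ pairs $(a,b)\in\mathcal F_z$, the point $a$ passes for $(b,y)$.*
2. *A fixed $a'\in\mathcal L_A$ passes for $(b,y)$ for at most $2^{n(k-\zeta)+o(n)}$ pairs $(a,b)\in\mathcal F_z$.*

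*Proof.* Put $s=y-z$ and $u=u(a,b)$.

*Part 1.* By Lemma 7, it suffices to treat pairs that lean on neither $s$ nor $y$. Then (D2) holds by typicality. Condition (D3) holds because $\|y\|=O(\sqrt n)$ and $\lambda$ is small relative to $\varepsilon$.

By (1), $1/\kappa=1+NV/P_A^2$. Substituting $y=a+b+s$ gives the identity
$$a-\kappa\big(y-(1-N/\Sigma)b\big)=\kappa\Big(\frac N{P_A}u-s\Big).$$
For large $n$, its squared norm is at most
$$n\kappa^2\Big(\frac{N^2V}{P_A^2}+N\Big)+O(\lambda)n=n\nu_A+O(\lambda)n\le n\omega_A.$$
So (D1) holds.

*Part 2.* It suffices to show that $a'$ fails whenever $(a,b)$ leans on neither $a'$ nor $y$. Suppose that it passes, and put $v=a'-(P_A/\Sigma)z$.

Since $b=(P_B/\Sigma)z-u$, condition (D2) gives $|\langle a',z\rangle|=O(\varepsilon)n$. Since $u(a',b)=(P_Bv+P_Au)/\Sigma$, condition (D3) gives $|\langle y,v\rangle|=O(\varepsilon)n$. Therefore
$$\langle s,v\rangle=\langle y,v\rangle-\langle z,a'\rangle+\frac{P_A}\Sigma\|z\|^2\ge n\big(P_A-O(\varepsilon)\big),$$
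while
$$\|v\|^2\le n\Big(P_A+\frac{P_A^2}\Sigma+O(\varepsilon)\Big).$$
Cauchy–Schwarz yields $\|s\|^2\ge n(T_A-O(\varepsilon))$. Since $N<T_A$, this is impossible for small $\varepsilon$ and large $n$. ∎

**Lemma 9.** *With probability $1-o(1)$ over the expurgation, $|\mathcal C_i|=2^{n(r_i-\gamma)+o(n)}$ for both users, and $\Pr[\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3]=2^{-\Omega(n)}$ uniformly over James' strategies.*

*Proof.* The sizes follow from Chebyshev's inequality. By Markov's inequality, with probability at least $1-1/n$ the number of surviving atypical pairs is at most $n$ times its mean. Lemma 7 then gives $\Pr[\mathcal E_1]=2^{-\Omega(n)}$.

Fix an admissible $(z,y)$. Let $f$ count the pairs $(a,b)\in\mathcal F_z\cap(\mathcal C_A\times\mathcal C_B)$ for which some $a'\in\mathcal C_A\setminus\{a\}$ passes for $(b,y)$. Three independent survivals are needed, so
$$\mathbb Ef\le|\mathcal F_z|\,L\,2^{-3\gamma n}\le2^{n(k+\delta-3\gamma)+o(n)} .$$

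Let $D(a')$ be the number of pairs in $\mathcal F_z$ for which $a'$ passes. Changing the survival indicator of $a'$ changes $f$ by at most $D(a')$, plus one if $a'$ is the first entry of a pair in $\mathcal F_z$. Only $|\mathcal F_z|$ of Bob's indicators matter, and each changes $f$ by at most one.

We have $\sum_{a'}D(a')\le L|\mathcal F_z|$, and Lemma 8 gives $D(a')\le2^{n(k-\zeta)+o(n)}$. So the squared differences sum to at most
$$3|\mathcal F_z|+2\sum_{a'}D(a')^2\le2^{n(2k-\zeta+\delta)+o(n)} .$$
For large $n$, $\mathbb Ef\le2^{n(k-5\gamma/2)}$. McDiarmid's inequality now gives
$$\Pr\big[f>2\cdot2^{n(k-5\gamma/2)}\big]\le\exp\big(-2^{n(\zeta-5\gamma-\delta)-o(n)}\big).$$
This is doubly exponentially small. Hence, with probability $1-o(1)$, the bound on $f$ holds for all admissible $(z,y)$ at once.

Fix James' randomness, so that $y$ is a function of $z$. The number of pairs in $\mathcal C_A\times\mathcal C_B$ causing $\mathcal E_2$ or $\mathcal E_3$ is at most
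$$|\mathcal Z|\big(2^{n(k-\zeta)+o(n)}+2\cdot2^{n(k-5\gamma/2)}\big)\le2^{n(r_A+r_B+\delta-5\gamma/2)+o(n)} .$$
Dividing by $|\mathcal C_A||\mathcal C_B|$ gives $2^{-n(\gamma/2-\delta)+o(n)}$. ∎

Fix codebooks satisfying Lemma 9, for both decoders if both sets of hypotheses in Proposition 6 hold.

### F. Bounding the leakage

Put $W_i=\lceil2^{nR_i^s}\rceil$ and $\bar W_i=\lceil2^{n(R_i-R_i^s)}\rceil$. For $\gamma<r_i-R_i$ and large $n$, there is a subset $\mathcal C_i'\subseteq\mathcal C_i$ of at least half the size whose cardinality is divisible by $W_i\bar W_i$. Partition $\mathcal C_i'$ uniformly at random into equal classes labelled by the messages $(w_i,\bar w_i)$, independently for the two users.

Each encoder sends a uniform element of the class of its message. For every labelling, $(x_A,x_B)$ is then uniform on $\mathcal C_A'\times\mathcal C_B'$. So the probabilities in Lemma 9 grow by a factor of at most four, and the law of $z$ does not depend on the labelling.

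Given $z$, the transmitted pair is uniform on $\mathcal G_z=\{(a,b)\in\mathcal C_A'\times\mathcal C_B':a+b=z\}$. By Lemmas 7 and 9,
$$\Pr\big[|\mathcal G_z|<2^{n(k-3\gamma)}\big]\le\Pr[z\notin\mathcal Z]+\frac{|\mathcal Z|\,2^{n(k-3\gamma)}}{|\mathcal C_A'||\mathcal C_B'|}=2^{-\Omega(n)}.\tag{7}$$

Two distinct pairs in $\mathcal G_z$ differ in *both* entries. They therefore receive the same secret labels $(w_A,w_B)$ with probability at most $1/W$, where $W=W_AW_B$. So, for each value of $z$, the expected collision probability of $(w_A,w_B)$ is at most $1/W+1/|\mathcal G_z|$.

Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, the expected entropy of $(w_A,w_B)$ given this value of $z$ is at least $\log W-\log(1+W/|\mathcal G_z|)$. With (7), the expectation over labellings satisfies
$$\mathbb E\,I(w_A,w_B;z)\le\log\big(1+W2^{-n(k-3\gamma)}\big)+2^{-\Omega(n)}\log W .$$
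This is $2^{-\Omega(n)}$ once $3\gamma<k-R_A^s-R_B^s$, and some labelling is at least as good as the average.

For individual secrecy, apply the same argument with $W=W_A$ and with $W=W_B$, and add the two expectations. This proves Proposition 6. ∎

### G. Setting the rates

Suppose $N_A,N_B<T$. By (2), $\nu_A,\nu_B<V$. Let $\omega_A\downarrow\nu_A$ and $\omega_B\downarrow\nu_B$. Then $r_i\to C_i$ and $k\to\min(K_A,K_B)$. Taking the closure proves achievability in Theorem 1 and Theorem 3(2).

Suppose only $N_B<T$. Let $\omega_A=\omega_B\downarrow\nu_A$ and give Bob a single message, so that Alice has nothing to decode. This achieves $(C_A,0,K_A,0)$, as needed for Theorem 3(1).

For Theorem 2, the hypothesis implies $N+\sigma^2<2P/3$. For any $\eta>0$, we have $\|s_B+g_B\|^2\le n(N+\sigma^2+\eta)$ with probability $1-o(1)$, uniformly over James' strategies. The same holds at Alice. So a code for jamming power $N+\sigma^2+\eta$ and no receiver noise remains reliable, and its leakage is unchanged. Let $\eta\to0$.

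## IX. Converse

Fix a reliable sequence of codes. Nothing is assumed about the encoders beyond Sec. VI.

### A. Mirror strategy

**Lemma 10.** *Put $\bar N=N_B+\sigma^2$. Let $\tilde x=x_A+g$, where $\tau>0$ and $g\sim\mathcal N(0,\tau I_n)$ is independent of both states.*

1. *If $\bar N^2<N_B\Sigma$ and $1/\tau>1/\bar N-1/\Sigma$, then $H(m_A\mid\tilde x)=o(n)$.*
2. *If $\bar N^2<N_BT_B$ and $1/\tau>1/\bar N-1/T_B$, then $H(m_A\mid z,\tilde x)=o(n)$.*

*Proof.* In case 1, put $T_*=\Sigma$ and $\beta=0$. In case 2, put $T_*=T_B$ and $\beta=\bar N/P_B$. In both cases put $\alpha=\bar N/\Sigma$ and $\theta=1-\alpha-\beta$. Then
$$\theta=1-\frac{\bar N}{T_*}\in(0,1),\qquad\alpha^2\Sigma+\beta^2P_B=\frac{\bar N^2}{T_*},$$
and the condition on $\tau$ reads $\tau<\bar N/\theta$.

An observer can always add noise, so we may assume that $\tau$ is close to $\bar N/\theta$. At $\tau=\bar N/\theta$ we would have $\theta^2\tau-\sigma^2=N_B-\bar N^2/T_*>0$. So we may assume that $\rho^2:=\theta^2\tau-\sigma^2$ is positive. It then satisfies
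$$\alpha^2\Sigma+\beta^2P_B+\rho^2<N_B.\tag{8}$$

*The attack.* Let $Q=\mathbb E[x_Ax_A^\top]+\mathbb E[x_Bx_B^\top]$, so $\operatorname{tr}Q\le n\Sigma$. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $Q$ with eigenvalue at most $\sqrt n$. Its complement $\Pi^\perp$ has rank at most $\Sigma\sqrt n$.

James draws an independent copy $x_B'$ of $x_B$ and an independent $g'\sim\mathcal N(0,I_n)$. He forms
$$s=\Pi\big(-\alpha z+\beta x_B'+\rho g'\big)+\sqrt{\tau-\sigma^2}\;\Pi^\perp g' .$$
He sends $s$ if $\|s\|^2\le nN_B$, and $0$ otherwise.

*Its power.* For any two $x,x'$ of the independent vectors $x_A,x_B,x_B'$,
$$\mathbb E\langle\Pi x,\Pi x'\rangle^2\le\mathbb E\big[x'^\top\Pi Q\Pi x'\big]\le\sqrt n\cdot n\Sigma=o(n^2).$$
Also $\mathbb E\langle\Pi x,g'\rangle^2\le n\Sigma$ and $\mathbb E\|\Pi^\perp g'\|^2\le\Sigma\sqrt n$. Expanding the square gives
$$\|s\|^2\le n(\alpha^2\Sigma+\beta^2P_B+\rho^2)+o(n)$$
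with probability $1-o(1)$. By (8), James sends $s$ with probability $1-o(1)$. So Bob's decoder, applied to $y=z+s+g_B$, has vanishing error probability.

*Simulating Bob.* Put
$$g=\theta^{-1}\Pi(\rho g'+g_B)+\Pi^\perp\big(\sqrt{\tau-\sigma^2}\,g'+g_B\big).$$
This vector is $\mathcal N(0,\tau I_n)$ and is independent of both states and of $x_B'$. With $\tilde x=x_A+g$, direct substitution shows that $y=\Phi(x_B,\;x_A+x_B',\;\tilde x)$, where
$$\Phi(b,z',\tilde x)=\Pi\big((1-\alpha)b+\beta z'+\theta\tilde x\big)+\Pi^\perp(b+\tilde x).$$
The triple $(m_A,\,x_A+x_B',\,\tilde x)$ is independent of Bob's state, and it has the same law as $(m_A,z,\tilde x)$.

Now consider an observer holding $(z,\tilde x)$. The observer draws a fresh state for Bob, with codeword $b^\circ$, and runs Bob's decoder with that state on $\Phi(b^\circ,z,\tilde x)$. The joint law of $m_A$ and the decoder's inputs is exactly the one just analyzed. So the observer recovers $m_A$ with probability $1-o(1)$. In case 1, $\Phi$ does not use $z$. Fano's inequality finishes the proof. ∎

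### B. Analysis

In the next lemma, either $\sigma=0$, or the hypothesis of Theorem 2 holds and $C_i,K_i$ are evaluated at jamming power $N+\sigma^2$.

**Lemma 11.** *The following hold, as do their counterparts with the users exchanged.*

1. *If $N_B<\Sigma$, then $H(m_A)\le nC_A+o(n)$.*
2. $H(m_A\mid z)\le n[K_A]^++o(n)$.
3. $H(m_A,m_B\mid z)\le n\,[\max(K_A,K_B)]^++o(n)$.

*Proof.* By Lemma 10(1) and (4),
$$H(m_A)\le I(x_A;\tilde x)+o(n)\le\tfrac n2\log(1+P_A/\tau)+o(n).$$
Letting $1/\tau\downarrow1/\bar N-1/\Sigma$ and using (1) and (2) gives part 1.

By (3), $\tilde x-(P_A/\Sigma)z=u(x_A,x_B)+g$. Since $x_A$ and $x_B$ are independent,
$$\operatorname{tr}\operatorname{Cov}\big(u(x_A,x_B)\big)\le\frac{n(P_B^2P_A+P_A^2P_B)}{\Sigma^2}=nV.$$
So (4) gives
$$I(m_A,m_B;\tilde x\mid z)\le h(\tilde x\mid z)-h(g)\le h\big(u(x_A,x_B)+g\big)-h(g)\le\frac n2\log\Big(1+\frac V\tau\Big).\tag{9}$$

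Suppose $K_A>0$. Lemma 10(2) and (9) give $H(m_A\mid z)\le\frac n2\log(1+V/\tau)+o(n)$. By (1) and (2), the permitted values of $\tau$ are exactly those with $\frac12\log(1+V/\tau)>K_A$. This proves part 2 in this case.

If $K_A\le0$, then $\sigma=0$ and $N_B\ge T_B$. The codes remain reliable at any smaller jamming power. Letting that power increase to $T_B$ gives $H(m_A\mid z)=o(n)$.

Part 3 follows from part 2 and subadditivity unless both $K_A$ and $K_B$ are positive. In that case, take any $\tau$ with $\frac12\log(1+V/\tau)>\max(K_A,K_B)$. The pair $(z,\tilde x)$ determines
$$z-\tilde x=x_B-g,$$
and $-g$ is again $\mathcal N(0,\tau I_n)$. So Lemma 10(2) applies to both users with the *same* observation, and $H(m_A,m_B\mid z,\tilde x)=o(n)$. Now apply (9). ∎

### C. A link at full rate

**Lemma 12.** *Let $\sigma=0$ and $N_A<\Sigma$. If $H(m_B)=nC_B+o(n)$, then $H(m_A\mid z,m_B)=o(n)$.*

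*Proof.* Put $1/\tau_*=1/N_A-1/\Sigma$, and let $g_\tau$ denote independent $\mathcal N(0,\tau I_n)$ noise. For $\tau<\tau_*$, Lemma 10(1) for Bob's message and (4) give
$$I(x_B;x_B+g_\tau\mid m_B)\le\frac n2\log\Big(1+\frac{P_B}\tau\Big)-nC_B+o(n).$$
The left side is nonincreasing in $\tau$, and $C_B=\frac12\log(1+P_B/\tau_*)$. So $\tilde x_B=x_B+g_{\tau_*}$ satisfies
$$I(x_B;\tilde x_B\mid m_B)=o(n).\tag{10}$$
Let $\hat x=\mathbb E[x_B\mid m_B,\tilde x_B]$ and $\Delta=x_B-\hat x$. By (5), $\mathbb E\|\Delta\|^2=o(n)$.

James now jams Bob with an independent copy $\Delta'$ of $\Delta$. By Markov's inequality, this is within his budget with probability $1-o(1)$. Bob then receives $x_B+(x_A+\Delta')$.

The pair $(m_A,x_A+\Delta')$ is independent of Bob's state and has the law of $(m_A,x_A+\Delta)$. As in Lemma 10, $m_A$ can therefore be decoded from $x_A+\Delta=z-\hat x$. Thus $H(m_A\mid z,m_B,\tilde x_B)=o(n)$. Finally, by (10),
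$$I(m_A;\tilde x_B\mid z,m_B)\le h(\tilde x_B\mid m_B)-h(g_{\tau_*})=o(n).$$
Adding the last two bounds proves the lemma. ∎

### D. $z$-aware symmetrization

**Lemma 13.** *If $\sigma=0$ and $N_B>T_A$, no reliable sequence has $R_A>0$.*

*Proof.* Suppose $R_A>0$. Put $\alpha=T_A/\Sigma$. Then $1-\alpha=T_A/P_A$ and $\alpha^2\Sigma+(1-\alpha)^2P_A=T_A$.

James draws an independent copy $(m_A',x_A')$ of $(m_A,x_A)$. For fixed vectors $c_A,c_B$ chosen below, he forms
$$s=-\alpha(z-c_A-c_B)+(1-\alpha)(x_A'-c_A).$$
He sends $s$ if it is within budget, and $0$ otherwise. In the first case Bob receives $(1-\alpha)(x_A+x_A'+x_B)$ plus a fixed vector.

Let $s'$ be $s$ with $x_A$ and $x_A'$ exchanged. Let $\mathcal E$ be the event that $s$ and $s'$ are both within budget and $m_A\ne m_A'$. Exchanging Alice with her copy preserves the joint law and the event $\mathcal E$. On $\mathcal E$ it also preserves the decoder's inputs. Hence $P_{e,B}\ge\frac12\Pr[\mathcal E]$.

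It remains to bound $\Pr[\mathcal E]$ from below. Fix $\eta>0$ with $T_A+36\eta^2<N_B$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Q/n$, with $Q$ as in Lemma 10. They sum to at most $\Sigma$. Pass to a subsequence along which each $\mu_j$ converges. Choose a fixed $d$ such that the limits with $j>d$ sum to less than $\eta^2$. Then choose $d_n\to\infty$ so slowly that $\sum_{d<j\le d_n}\mu_j\le2\eta^2$. Let $\Pi_1,\Pi_2,\Pi_3$ project onto the eigenvectors with $j\le d$, with $d<j\le d_n$, and with $j>d_n$.

By Markov's inequality, $\|\Pi_2x_A\|\le2\eta\sqrt n$ with probability at least $\frac12$. The possible values of $\Pi_1x_A$ are covered by $J$ balls of radius $\eta\sqrt n$, where $J$ does not depend on $n$. So some $c_A$ in the range of $\Pi_1$ satisfies
$$\Pr\big[\|(\Pi_1+\Pi_2)x_A-c_A\|\le3\eta\sqrt n\big]\ge\frac1{2J}.$$
Choose $c_B$ in the same way, enlarging $J$ if necessary. The corresponding events for $x_A,x_A',x_B$ hold together with probability at least $(2J)^{-3}$.

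Since $\mu_{d_n+1}\le\Sigma/d_n\to0$, the pairwise inner products of $\Pi_3x_A,\Pi_3x_A',\Pi_3x_B$ are $o(n)$ with probability $1-o(1)$, by the second moment bound in Lemma 10. On the intersection of these events,
$$\|\Pi_3s\|^2\le nT_A+o(n),\qquad\|(\Pi_1+\Pi_2)s\|\le6\eta\sqrt n,$$
and the same bounds hold for $s'$. Both vectors are then within budget. Also $\Pr[m_A=m_A']\to0$. So $\Pr[\mathcal E]\ge(2J)^{-3}-o(1)$ along the subsequence, contradicting reliability. ∎

### E. Completing the proofs

If the joint leakage is $o(n)$, then
$$n(R_A^s+R_B^s)\le H(w_A,w_B\mid z)+o(n)\le H(m_A,m_B\mid z)+o(n).$$
Under either secrecy criterion, likewise, $nR_i^s\le H(m_i\mid z)+o(n)$.

*Theorems 1 and 2.* Lemma 11 gives the stated inequalities, and it gives zero secret rates for $\mathsf{SNR}\le3/2$. Lemma 13 gives zero total rates for $\mathsf{SNR}<3/2$.

*Theorem 3(1).* If $N_B<T$, Lemma 11(2) gives $R_A^s\le K_A$. If $N_B>T$, then $N_B>T_B$ or $N_B>T_A$, and $R_A^s=0$ by Lemma 11(2) or Lemma 13 respectively. If both jamming powers are below $T$, Lemma 11(3) bounds the sum. Otherwise one summand is zero.

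*Theorem 3(2).* Lemma 11(1) bounds the total rates. At full rates, Lemmas 12 and 11(2) give
$$H(m_A,m_B\mid z)=H(m_B\mid z)+o(n)\le nK_B+o(n).$$
The same bound holds with $K_A$ by symmetry.

*Corollary 4.* For deterministic encoders, $H(z)=H(m_A,m_B)-H(m_A,m_B\mid z)$. By Lemma 11(3), this is at least $n(C+\frac12)-o(n)$.

For attainment, use $\mathcal C_A,\mathcal C_B$ from Lemma 9 as deterministic codebooks, with $\omega_A=\omega_B=\omega$. Then $r_A=r_B=k+\frac12$. Since $z\in\mathcal Z$ with probability $1-2^{-\Omega(n)}$, Lemma 7 gives $H(z)\le n(r_A+\frac12+\delta)+o(n)$. Let $\omega\downarrow\nu_A$ and $\gamma,\delta\to0$, and diagonalize. ∎

## X. Concluding remarks and open problems

The converse never evaluates how well an arbitrary signal of Bob's masks Alice. James applies the same mask to Bob, so its effect cancels when the two observers are compared. Several questions remain.

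- **Unbalanced links.** When $N_A,N_B<T$ and $K_A\neq K_B$, Theorem 3 identifies the two extremes $\max(K_A,K_B)$ and $\min(K_A,K_B)$. The full trade-off between them is not determined here.
- **A noisy or very weak James.** Our codes remain secure and reliable if James observes $z$ through noise, but they need not be optimal. Theorem 2 also excludes $N=0$, where James has no power with which to imitate Bob.
- **Adaptive encoders.** The mirror argument uses the independence of $x_A$ and $x_B$. We do not know whether interaction increases the secrecy capacity against this jammer.
- **The threshold.** We have not determined the open rates at $\mathsf{SNR}=3/2$, or Alice's secret rate at $N_B=T_A<T_B$.

## Appendix: Proof of Lemma 5

We apply the linear independence argument of Zyablov and Pinsker [ZP81] to Construction-A lattices.

Take a prime $q$ with $2n^2<q\le4n^2$. Put $U_i=n^n\operatorname{vol}\mathcal B(0,\sqrt{n\omega_i})$, which is $n^n2^{\pm O(n)}$. Let $h_i$ be the least integer with $q^{h_i}\ge U_i$. Draw a uniformly random matrix over $\mathbb F_q$ with $n$ columns and $\max(h_A,h_B)$ rows. Let $\Lambda_i$ consist of those $x\in\Gamma$ for which the first $h_i$ rows annihilate $nx\bmod q$.

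These lattices are nested as required, and both contain $q\Gamma$. The index of $\Lambda_i$ in $\Gamma$ is at most $q^{h_i}\le qU_i$. This proves part 1.

For part 2, consider the sets $F=\Gamma\cap\mathcal B(c,j)$ with $c\in\Gamma$ and $j\in\{1,\dots,n\}$. Up to translation by $q\Gamma$, there are at most $nq^n$ of them. Since $q>2n^2$, the points of each $F$ are distinct modulo $q\Gamma$. In particular $|F|\le q^n$.

For each $i$, split every such $F$ in advance into $\lceil|F|/J_i\rceil$ pieces of size at most $J_i=\lfloor q^{h_i}2^{-\sqrt n}\rfloor$. There are $2^{O(n\log n)}$ pieces in all.

Let $\ell=\lceil n^{2/3}\rceil$. A piece containing at least $q^\ell$ points of $\Lambda_i$ contains $\ell$ such points whose reductions $nx \bmod q$ are linearly independent. Any $\ell$ fixed independent vectors are all annihilated with probability $q^{-h_i\ell}$. So this event has probability at most
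$$(J_iq^{-h_i})^\ell\le2^{-\ell\sqrt n}\le2^{-n^{7/6}}.$$
By the union bound, some matrix avoids the event for every piece. Since $q^\ell=2^{o(n)}$, this matrix gives, for all $F$,
$$|\Lambda_i\cap F|\le q^\ell\Big(1+\frac{|F|}{J_i}\Big)\le2^{o(n)}\Big(1+\frac{|F|}{U_i}\Big).$$

Now take any ball $\mathcal B(c,\sqrt{nt})$. Enlarging it if necessary, assume $t\ge\omega_i$. For large $n$, it lies in a ball with center in $\Gamma$ and integer radius $j\le\sqrt{nt}+2\le n$. Let $F$ be the set of grid points in that ball. The cubes of side $1/n$ centered at the points of $F$ lie in a ball of radius $j+1$, so
$$|F|\le U_i\Big(\frac t{\omega_i}\Big)^{n/2}\Big(1+\frac3{\sqrt{n\omega_i}}\Big)^n=2^{o(n)}\,U_i\Big(\frac t{\omega_i}\Big)^{n/2}.$$
Part 2 follows. ∎
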